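\documentclass{article}
\usepackage{amsmath,amssymb,mathtools,fullpage,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathsf{KL}\big(#1\,\|\,#2\big)}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\hi}{y_{\mathsf{hi}}}
\newcommand{\lo}{y_{\mathsf{lo}}}
\allowdisplaybreaks

\title{Self-Calibrated Value Incentives:\\ Sharp Regret for Online RLHF without Exponential Factors}
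\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for online reinforcement learning from human feedback (RLHF) usually grow exponentially with the reward range $C$, and often also with $1/\beta$, where $\beta$ is the strength of the KL penalty. For value-incentivized preference optimization (VPO) with $d$-dimensional linear rewards, the known bound after $T$ rounds scales as $\exp(2C+C/\beta)\sqrt{dT}$. To our knowledge, the best regret bound without exponential factors has order $T^{(\beta+1)/(\beta+2)}$ and covers only multi-armed bandits.

We determine the optimal rate without exponential factors. Let $K$ bound the density ratio of the optimal policy to the reference policy. Up to logarithms, a polynomial in $C$ and a lower-order term, a self-calibrated Gibbs version of VPO has regret $\sqrt{K^\beta dT}$ for $\beta\le1$ and $d^{1/(1+\beta)}(KT)^{\beta/(1+\beta)}$ for $\beta>1$. We prove lower bounds that match in $T$, $d$ and $K$. Thus the minimax rate has a phase transition at $\beta=1$, and any smaller power of $T$ requires a prefactor exponential in $C$. Li and Yan conjectured that removing the exponential factors forces a rate slower than $\sqrt T$. Our results show that this holds exactly when $\beta>1$.
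\end{abstract}

\tableofcontents

\section{Introduction}

Reinforcement learning from human feedback (RLHF) tunes a language model from pairwise comparisons of its answers, while a KL penalty of strength $\beta$ keeps the model near a reference policy. In \emph{online} RLHF the current model generates the answers to be compared, so it pays for its own exploration. \citet{cen2024} introduced value-incentivized preference optimization (VPO), which explores by biasing the likelihood toward reward models of high optimal value. For $d$-dimensional linear rewards of size at most $C$, their Theorem~1 gives
\begin{equation}\label{eq:vpo}
\Reg\le\tO\big(\exp(2C+C/\beta)\sqrt{\kappa dT}\big),
\end{equation}
where $\kappa\ge1$ is the density ratio of a fixed calibration policy to the reference policy.

The two exponentials have different origins. The factor $\exp(C/\beta)$ pays for a change of measure between policies. The factor $\exp(2C)$ pays for \emph{saturation}: when two rewards are far apart, the comparison is almost deterministic and says little about the size of the gap. Saturation matters under a KL penalty because the optimal policy may mix answers of very different rewards, in proportions that depend on these gaps.

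\citet{liyan2025} showed that VPO can suffer linear regret for exponentially many rounds on a three-armed bandit, so a polynomial bound requires a change of algorithm. For multi-armed bandits, under a condition on the reference policy, they obtained regret of order $T^{(\beta+1)/(\beta+2)}$ with polynomial prefactors. They conjectured that polynomial prefactors always force a rate slower than $\sqrt T$. This leaves the following question.
\begin{center}
\emph{What is the optimal regret of online RLHF when factors exponential in $C$ or $1/\beta$ are not allowed?}
\end{center}

\subsection{Our contributions}

We answer the question for the sampling protocol and the regret of \citet{cen2024}. Let $K$ be a known bound on the ratio of the optimal policy to the reference policy. The value $K=e^{2C/\beta}$ is always valid.
\begin{itemize}
\item[\textbf{(i)}] We give a self-calibrated version of VPO whose regret (Theorem~\ref{thm:upper}) is
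\[
\tO\big(C^2\sqrt{K^\beta dT}\big)\quad\text{if }\beta\le1,
\qquad
\tO\big(C^2d^{\frac1{1+\beta}}(KT)^{\frac\beta{1+\beta}}\big)\quad\text{if }\beta>1,
\]
plus a remainder $\tO(C^4(d+\min\{d^2/\beta,d\sqrt T\}))$. With no information on $K$, the leading term is $\tO(C^2e^C\sqrt{dT})$, which still improves \eqref{eq:vpo} by an exponential factor. For every $\beta>0$, the exponent of $T$ is strictly smaller than that of \citet{liyan2025}.

\item[\textbf{(ii)}] We prove that the exponents of $T$, $d$ and $K$ in both displayed rates are optimal (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The conjecture of Li and Yan is therefore false for $\beta\le1$ and true for $\beta>1$. It also follows that every logarithmic regret bound for this protocol has a prefactor exponential in $C$.

\item[\textbf{(iii)}] We analyze two variants (Proposition~\ref{prop:variants}). One has regret $\tO(C^2d+C^2e^{2C}d^2/\beta)$, which is preferable for exponentially long horizons. The other uses no confidence sets and attains the optimal exponent of $T$ for arbitrary finite reward classes.
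\end{itemize}
These results are statistical. The algorithm keeps weights on a net of parameters, and we do not claim that it is computationally efficient.

\subsection{Related work}

\paragraph{Exponential factors in online RLHF.} The closest works are \citet{cen2024} and \citet{liyan2025}. The idea of letting the calibration policy follow the learner is due to the latter. \citet{xie2024} analyzed an algorithm similar to VPO, also with exponential dependence on the reward range. \citet{chen2025} removed this dependence from the sample complexity for the \emph{unregularized} gap, with $\beta$ tending to zero. For unregularized dueling bandits, \citet{zhang2026} obtain regret $\tO(d\sqrt{CT})$ plus an additive term exponential in $C$.

\paragraph{Logarithmic regret.} \citet{zhao2025} showed that the KL penalty permits logarithmic regret when rewards are observed directly. For preference feedback, such bounds were proved by \citet{wu2025}, \citet{wang2026} and, under feature coverage, \citet{lee2026}. These works take rewards in $[0,1]$ or assume a lower bound on the slope of the link, and they charge only one of the two sampled answers. They do not address the cost of saturation.

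\paragraph{Techniques.} A Gibbs distribution with a value bonus is the device behind feel-good Thompson sampling \citep{zhang2022,li2024} and optimistic estimation \citep{foster2023}. We bound an information ratio in the manner of \citet{russo2016}. Our confidence sets use the online-to-confidence-set conversion of \citet{abbasi2012} and the elliptical potential argument of \citet{abbasi2011}. Nearly orthogonal features were used to build hard logistic bandits by \citet{dong2019}. The main new ingredient is Lemma~\ref{lem:key}, which limits the cost of saturation to a negative moment of the density ratio, together with the probing scheme that makes it applicable.

\section{Preliminaries}

Prompts $x$ are drawn from a distribution $\rho$, and answers $y$ lie in a finite set $\mathcal Y$ of arbitrary size. The reference policy $\piref$ has full support. We write $u\lesssim v$ if $u\le cv$ for an absolute constant $c$.

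\paragraph{KL-regularized value.} For a reward $r$ and a policy $\pi$, let
\[
J(r,\pi)=\E_{x\sim\rho}\Big[\E_{y\sim\pi(\cdot|x)}r(x,y)-\beta\,\KL{\pi(\cdot|x)}{\piref(\cdot|x)}\Big],
\qquad J^\star(r)=\max_\pi J(r,\pi).
\]
The maximizer is $\pi_r(y|x)\propto\piref(y|x)e^{r(x,y)/\beta}$. Substituting this formula gives
\begin{equation}\label{eq:gap}
J^\star(r)-J(r,\pi)=\E_{x\sim\rho}\Big[\beta\,\KL{\pi(\cdot|x)}{\pi_r(\cdot|x)}\Big],
\end{equation}
and the same identity holds at each prompt.

\paragraph{Online protocol.} There are $T\ge2$ rounds. In round $t$ the learner chooses a policy $\pi^{(t)}$, possibly at random. A prompt $x^{(t)}\sim\rho$ and two independent answers $y_1,y_2\sim\pi^{(t)}(\cdot|x^{(t)})$ are drawn. The first answer is preferred with probability $\sigma(r^\star(x^{(t)},y_1)-r^\star(x^{(t)},y_2))$, where $\sigma(u)=1/(1+e^{-u})$. We denote the winner and the loser by $y_+^{(t)}$ and $y_-^{(t)}$. The regret is
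\[
\Reg=\sum_{t=1}^T\big[J^\star(r^\star)-J(r^\star,\pi^{(t)})\big].
\]

\paragraph{Linear rewards.} Let $r_\theta(x,y)=\langle\phi(x,y),\theta\rangle$ for known features $\phi(x,y)\in\mathbb R^d$ of norm at most $1$. Write $\pi_\theta=\pi_{r_\theta}$ and $w_\theta(x,y)=\pi_\theta(y|x)/\piref(y|x)$.

\begin{assumption}\label{ass}
For known $B,C,K\ge1$, we have $r^\star=r_{\theta^\star}$ with $\theta^\star$ in
\[
\Theta=\big\{\theta\in\mathbb R^d:\ \|\theta\|_2\le B,\ \ |r_\theta(x,y)|\le C\text{ and }w_\theta(x,y)\le K\text{ for all }x,y\big\}.
\]
\end{assumption}
The bound $|r_\theta|\le C$ implies $e^{-2C/\beta}\le w_\theta\le e^{2C/\beta}$. For $B=C$ and $K=e^{2C/\beta}$, the set $\Theta$ is therefore the whole ball of radius $C$, so the setting of \eqref{eq:vpo} is included. The leading term of our main bound depends on $K$ through $K^\beta$, which can be small even when $K$ is huge. For example, $\beta=0.02$ and $K=e^{100}$ give $K^\beta=e^2$.

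Throughout, we fix $\delta\in(0,1)$ and set
\[
\bar\beta=\max\{1,\beta\},\qquad D=d\log(1+4B^2T)+\log(3e/\delta).
\]

\section{Self-Calibrated Value Incentives}

\subsection{General framework}

Let $\cN$ be a maximal $1/T$-separated subset of $\Theta$. It is a $1/T$-net of $\Theta$, and comparing volumes gives $|\cN|\le(1+2BT)^d$. In round $t$ the learner holds a set $\cN_t\subseteq\cN$ of candidates and a distribution $\nu_t$ on $\cN_t$. Define
\[
\bar\pi_t=\E_{\theta\sim\nu_t}\pi_\theta,\qquad
\bar\theta_t=\E_{\theta\sim\nu_t}\theta,\qquad
g_t(\theta)=\beta\,\KL{\bar\pi_t(\cdot|x^{(t)})}{\pi_\theta(\cdot|x^{(t)})}\in[0,4C].
\]
By \eqref{eq:gap}, $g_t(\theta)$ is the improvement over $\bar\pi_t$ that model $\theta$ promises at the current prompt. For a parameter $\lambda>0$, we take
\begin{equation}\label{eq:gibbs}
\nu_t(\theta)\propto\one\{\theta\in\cN_t\}\exp\Big(-\tfrac12\ell_{t-1}(\theta)+\lambda\sum_{s<t}g_s(\theta)\Big),
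\end{equation}
where $\ell_t(\theta)=-\sum_{s\le t}\log\sigma\big(r_\theta(x^{(s)},y_+^{(s)})-r_\theta(x^{(s)},y_-^{(s)})\big)$. Up to a constant, the exponent is $-\frac12$ times the online VPO objective with weight $2\lambda(t-1)$, calibrated to the learner's own past prompts and policies.

\paragraph{The cost of saturation.} Two models $\theta,\theta'$ with different optimal policies must disagree about pairs $y\sim\pi_\theta$, $y'\sim\pi_{\theta'}$. We will show that the information lost to saturation on such pairs is controlled by $S_\theta(x,y)+S_{\theta'}(x,y')$, where
\[
S_\theta(x,y)=\exp\Big(\max_{y''}r_\theta(x,y'')-r_\theta(x,y)\Big)\le\min\big\{e^{2C},(K/w_\theta(x,y))^\beta\big\}.
\]
Here each answer is scored by the model that generated it. The relevant quantity is thus, for a cutoff $\tau\ge0$,
\[
\Lambda(\tau)=\sup_{\theta\in\Theta,\,x}\ \E_{y\sim\pi_\theta(\cdot|x)}\big[S_\theta(x,y)\one\{w_\theta(x,y)>\tau\}\big].
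\]
The expectation is at most $K^\beta\,\E_{\piref}[w_\theta^{1-\beta}\one\{w_\theta>\tau\}]$, and $\E_{\piref}w_\theta=1$. Using Jensen's inequality when $\beta\le1$, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda(0)\le e^{2C};\qquad
\Lambda(0)\le K^\beta\ \text{ if }\beta\le1;\qquad
\Lambda(\tau)\le K^\beta\tau^{1-\beta}\ \text{ if }\beta>1,\ \tau>0.
\end{equation}
The change of sign of $1-\beta$ is the source of the phase transition.

\subsection{Online RLHF: algorithm and theory}

Playing $\bar\pi_t$ alone gives a bound linear in $K$ (Proposition~\ref{prop:variants}). To do better, we occasionally compare uncertain answers with answers of similar estimated reward. Such comparisons are rarely saturated. Given a radius $\gamma$ and the matrices $M_s$ defined below, let
\begin{equation}\label{eq:candidates}
\cN_t=\Big\{\theta\in\cN:\ \sum_{s<t}\|\theta-\bar\theta_s\|_{M_s}^2\le\gamma^2\Big\},
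\qquad V_t=B^{-2}\,\mathrm{Id}+\sum_{s<t}M_s,
\end{equation}
where $\|v\|_M^2=v^\top Mv$. The following objects are defined in round $t$ for each prompt $x$, which we omit from the notation.
\begin{enumerate}
\item \textbf{Levels.} Let $\cL_j=\{y:\lfloor r_{\bar\theta_t}(y)\rfloor=j\}$ for $j\in\mathbb Z$. At most $2C+2\le4C$ levels are nonempty.
\item \textbf{Widths.} For $y\in\cL_j$, let
\[
z(y)=\phi(y)-\E_{y'\sim\bar\pi_t(\cdot|\cL_j)}\phi(y'),\qquad
\omega(y)=\min\big\{4C,\ 3\gamma\|z(y)\|_{V_t^{-1}}\big\}.
\]
Call $y$ \emph{uncertain} if $\omega(y)>\beta$. Let $\cU_j$ be the set of uncertain answers in $\cL_j$, and let $q_j=\bar\pi_t(\cU_j)$.
\item \textbf{Probes.} Level $j$ is \emph{active} if $q_j\ge1/T$. Its probe is the distribution $\mu_j=\frac12\bar\pi_t(\cdot|\cU_j)+\frac12\bar\pi_t(\cdot|\cL_j)$.
\end{enumerate}
Algorithm~\ref{alg} plays each probe with probability $q_j/2$. The probes are part of $\pi^{(t)}$, so their full cost, including their KL penalty, is counted in the regret.

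\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{input:} net $\cN$, radius $\gamma$, incentive weight $\lambda$.\\
\For{$t=1,\dots,T$}{
Form $\cN_t$ and $V_t$ by \eqref{eq:candidates}. If $\cN_t$ is empty, play $\piref$ in all remaining rounds.\\
Form $\nu_t$ by \eqref{eq:gibbs}, and draw $\xi_t$ uniformly from $[0,1]$.\\
For each prompt $x$, assign consecutive subintervals of $[0,1]$ of lengths $q_j/2$ to the active levels. Set $\pi^{(t)}(\cdot|x)=\mu_j$ if $\xi_t$ lies in the interval of level $j$, and $\pi^{(t)}(\cdot|x)=\bar\pi_t(\cdot|x)$ if it lies in none.\\
Observe $x^{(t)}$, draw two answers from $\pi^{(t)}(\cdot|x^{(t)})$, and observe the preference.\\
At the prompt $x^{(t)}$, set $M_t=\sum_{j\text{ active}}\sum_{y\in\cU_j}\bar\pi_t(y)\,z(y)z(y)^\top$.
}
\caption{Self-calibrated VPO for online RLHF}\label{alg}
\end{algorithm}

\paragraph{Theoretical analysis.} Our main result is the following bound, proved in Appendix~\ref{app:upper}.

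\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, and let
\[
\Psi=\min\Big\{T\Big(\frac{K^\beta D}{T}\Big)^{\frac1{1+\bar\beta}},\ e^C\sqrt{DT}\Big\},\qquad
\cE=C^4D\Big(1+\min\Big\{\frac D\beta,\sqrt T\Big\}\Big),\qquad
\cB=C^2\Psi+\cE.
\]
There are absolute constants $c_1,c_2>0$ such that Algorithm~\ref{alg} with $\gamma^2=c_1C^3D$ and $\lambda=c_2D/\cB$ satisfies, with probability at least $1-\delta$,
\[
\Reg\lesssim C^2\Psi+\cE\log T.
\]
\end{theorem}

For $\beta\le1$, Theorem~\ref{thm:upper} replaces the factor $\exp(2C+C/\beta)\sqrt\kappa$ in \eqref{eq:vpo} by $C^2\min\{K^{\beta/2},e^C\}$. The remainder is polylogarithmic in $T$ for fixed $\beta$, and it is $\tO(C^4d\sqrt T)$ uniformly in $\beta$. When comparing powers of $d$, note that the $\tO$ in \eqref{eq:vpo} hides the log-cardinality of the reward class, which has order $d$ for a cover of the linear class.

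The proof also covers two simpler versions of the algorithm; see Appendix~\ref{app:variants}.

\begin{proposition}\label{prop:variants}
Each of the following bounds holds with probability at least $1-\delta$, for $\lambda=c_2D/\cB$ and suitable absolute constants $c_1,c_2$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with the single level $\mathcal Y$, with $\gamma^2=c_1C^2e^{2C}D$ and $\cB=C^2D(1+e^{2C}D/\beta)$. Then $\Reg\lesssim\cB\log T$.
\item[(b)] Let $\mathcal R\ni r^\star$ be any finite class whose members satisfy $|r|\le C$ and $\pi_r\le K\piref$. Use \eqref{eq:gibbs} with $\cN_t=\mathcal R$ and play $\pi^{(t)}=\bar\pi_t$. With $D=\log(3e|\mathcal R|/\delta)$ and $\cB=CKT(D/T)^{1/(1+\bar\beta)}+CD$, we have $\Reg\lesssim\cB$.
\end{enumerate}
\end{proposition}

\section{Minimax Lower Bounds}

The next theorem gives one family of hard problems for each side of the transition. In the first, the optimal policy may need an answer that almost never wins a comparison. In the second, the ordering that holds at most prompts may be much weaker at a few hidden ones. The proofs for this section are in Appendix~\ref{app:lower}.

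\begin{theorem}\label{thm:lower}
Let $\beta>0$, $K\ge2$ and $T\ge2$, and let $k\ge1$ be an integer. Set
\[
L=\beta\log K+(1+\beta)\log(128T),\qquad\zeta=\min\{1,K^\beta k/T\},
\]
and suppose $C\ge5L$ and $B\ge8L\sqrt k$. In each case below there are $\rho$, $\phi$ and $\piref$, with two answers, such that every learner has the stated expected regret for some $\theta^\star\in\Theta$.
\begin{enumerate}
\item[(a)] If $d\ge k$, then $\E\,\Reg\ge T\zeta^{1/(1+\beta)}/320$. This problem has $k$ prompts.
\item[(b)] If $d\ge k(1+\lceil16\log T\rceil)$, then $\E\,\Reg\ge T\sqrt\zeta/640$.
\end{enumerate}
The same bounds hold if the two answers are drawn from two different policies and the learner is charged the average of their gaps.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix $\beta>0$, and allow constants to depend on it.
\begin{enumerate}
\item[(i)] Suppose $K\ge2$, $d\ge1+\lceil16\log T\rceil$, $T\ge\max\{d^3,K^\beta d\}$, $C\ge5L$ and $B\ge8L\sqrt d$. The minimax expected regret over the problems satisfying Assumption~\ref{ass} is
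\[
\sqrt{K^\beta dT}\quad\text{if }\beta\le1,\qquad\qquad d^{\frac1{1+\beta}}(KT)^{\frac\beta{1+\beta}}\quad\text{if }\beta>1,
\]
up to a factor $C^4\,\mathrm{polylog}(BT)$. For $C=5L$ and $B=8L\sqrt d$, this factor is $\mathrm{polylog}(T)$.
\item[(ii)] Take $B=C$ and $K=2$, and fix $a<\max\{\frac12,\frac\beta{1+\beta}\}$. If a learner guarantees expected regret at most $f(C)\,\mathrm{poly}(d)\,T^a$ for all $C,d,T$, then $f(C)\ge e^{\Omega(C)}$ as $C\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}[The conjecture of Li and Yan]
\citet{liyan2025} consider $A$ arms and assume that $e^{r^\star(y)-r^\star(y')}\ge\tau'$ implies $\piref(y)\ge\piref(y')/\kappa'$. Apply this to the best arm $y$ and the mode $y'$ of $\piref$. Either $\piref(y)\ge1/(\kappa'A)$, or $w_{\theta^\star}(y)\le(\tau')^{1/\beta}w_{\theta^\star}(y')\le(\tau')^{1/\beta}A$. So Assumption~\ref{ass} holds with $d=A$, $B=C\sqrt A$ and $K^\beta=A^\beta\max\{(\kappa')^\beta,\tau'\}$. For $\beta\le1$, Theorem~\ref{thm:upper} then gives $\sqrt T$ regret with polynomial prefactors. For $\beta>1$ it gives $T^{\beta/(1+\beta)}$. By Theorem~\ref{thm:lower}(a) with $k=1$ and $K=2$, this exponent is necessary already for two arms and a uniform reference policy.
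\end{remark}

\section{Conclusion and Discussion}

When exponential prefactors are excluded, the optimal regret of online RLHF with linear rewards grows as $T^{\max\{1/2,\beta/(1+\beta)\}}$. A value incentive calibrated to the learner's own policies attains this rate.

Several questions remain. We have not optimized the powers of $C$, and we do not know whether the remainder $d^2/\beta$ is needed. The lower bound is sharp in $T$ and $K$ already for $B=C$, but its sharpness in $d$ uses $B$ of order $C\sqrt d$. For $\beta<1$ it uses $d\gtrsim\log T$, so in fixed dimension we only know that the exponent lies between $\beta/(1+\beta)$ and $1/2$. Finally, it would be useful to have an efficient implementation, and to understand the price of not knowing $K$.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
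\bibitem[Abbasi-Yadkori et~al.(2012)]{abbasi2012} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.
\bibitem[Cen et~al.(2024)]{cen2024} S.~Cen, J.~Mei, K.~Goshvadi, H.~Dai, T.~Yang, S.~Yang, D.~Schuurmans, Y.~Chi, and B.~Dai. Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320, 2024.
\bibitem[Chen et~al.(2025)]{chen2025} M.~Chen, Y.~Chen, W.~Sun, and X.~Zhang. Avoiding $\exp(R_{\max})$ scaling in RLHF through preference-based exploration. arXiv:2502.00666, 2025.
\bibitem[Dong et~al.(2019)]{dong2019} S.~Dong, T.~Ma, and B.~Van~Roy. On the performance of Thompson sampling on logistic bandits. \emph{COLT}, 2019.
\bibitem[Foster et~al.(2023)]{foster2023} D.~J. Foster, N.~Golowich, J.~Qian, A.~Rakhlin, and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. \emph{NeurIPS}, 2023.
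\bibitem[Lee et~al.(2026)]{lee2026} J.~Lee, M.~Hong, K.-S. Jun, C.~Yun, and S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
\bibitem[Li and Yan(2025)]{liyan2025} G.~Li and Y.~Yan. Towards efficient online exploration for reinforcement learning with human feedback. arXiv:2509.22633, 2025.
\bibitem[Li et~al.(2024)]{li2024} X.~Li, H.~Zhao, and Q.~Gu. Feel-good Thompson sampling for contextual dueling bandits. arXiv:2404.06013, 2024.
\bibitem[Russo and Van~Roy(2016)]{russo2016} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Wang et~al.(2026)]{wang2026} Z.~Wang, H.~Hong, and H.~Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
\bibitem[Wu et~al.(2025)]{wu2025} D.~Wu, C.~Shi, J.~Yang, and C.~Shen. Greedy sampling is provably efficient for RLHF. arXiv:2510.24700, 2025.
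\bibitem[Xie et~al.(2024)]{xie2024} T.~Xie, D.~J. Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah, and A.~Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.
\bibitem[Zhang et~al.(2026)]{zhang2026} C.~Zhang, X.~Li, Q.~Di, W.~Zhang, and Q.~Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.
\bibitem[Zhang(2022)]{zhang2022} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.
\bibitem[Zhao et~al.(2025)]{zhao2025} H.~Zhao, C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460, 2025.
\end{thebibliography}

\appendix

\section{Analysis for the upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

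Unless stated otherwise, the objects of round $t$ are evaluated at the prompt $x^{(t)}$. Write $\Delta_\theta(y,y')=r_\theta(y)-r_\theta(y')\in[-2C,2C]$ and $\pi^\star=\pi_{\theta^\star}$. Let
\[
H(a,a')=1-\sqrt{\sigma(a)\sigma(a')}-\sqrt{\sigma(-a)\sigma(-a')}
\]
be the squared Hellinger distance between comparisons with reward gaps $a$ and $a'$. Then $\sqrt H$ is a metric, and $H(-a,-a')=H(a,a')$. Define
\[
\bar g_t=\E_{\theta\sim\nu_t}g_t(\theta),\qquad
W_t=\sum_j\sum_{y\in\cU_j}\bar\pi_t(y)\omega(y),\qquad
I_t=\E\,H\big(\Delta_\theta(y_1,y_2),\Delta_{\theta^\star}(y_1,y_2)\big).
\]
In $I_t$, the past and $x^{(t)}$ are fixed. The expectation is over $\xi_t$, the two answers of round $t$, and an independent $\theta\sim\nu_t$. All three quantities are set to zero if $\cN_t$ is empty. Finally, fix $\theta^\circ\in\cN$ with $\|\theta^\circ-\theta^\star\|_2\le1/T$, and let $\cI_t=\sum_{s\le t}I_s$.

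\paragraph{Step 1: using the value incentive.} The incentive lets us replace the regret under $\theta^\circ$ by the average regret under $\nu_t$. The proof is in Appendix~\ref{app:potential}.

\begin{lemma}\label{lem:potential}
Suppose $\lambda\le1/(4C)$. With probability at least $1-\delta/3$, every $t\le T$ with $\theta^\circ\in\cN_t$ satisfies
\[
\lambda\sum_{s\le t}g_s(\theta^\circ)+\cI_t\le D+2\lambda\sum_{s\le t}\bar g_s.
\]
\end{lemma}

\paragraph{Step 2: bounding the average regret by information.} The next lemma is the main estimate. It is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose $\gamma\ge2C$. For every $t$ and every $\tau\ge0$,
\[
\bar g_t\lesssim C^2\sqrt{\Lambda(\tau)I_t}+C\tau+CW_t.
\]
\end{lemma}
We take $\tau=0$ if $\beta\le1$ or $\Psi=e^C\sqrt{DT}$, and $\tau=(K^\beta D/T)^{1/(1+\beta)}$ otherwise. In the latter case $K^\beta\tau^{1-\beta}DT=\tau^2T^2=\Psi^2$. So in all cases \eqref{eq:Lambda} gives
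\begin{equation}\label{eq:tau}
\sqrt{\Lambda(\tau)DT}\le\Psi\qquad\text{and}\qquad\tau T\le\Psi.
\end{equation}

\paragraph{Step 3: controlling the probes.} Let $F_t(x,\xi)=\beta\,\KL{\pi^{(t)}(\cdot|x)}{\pi^\star(\cdot|x)}$ be the gap at prompt $x$ when $\xi_t=\xi$. The following deterministic bounds are proved in Appendix~\ref{app:probes}.

\begin{lemma}\label{lem:probes}
Suppose $\gamma\ge2C$. Then:
\begin{enumerate}
\item[(a)] $\sum_{t\le T}W_t\lesssim\min\{\gamma^2D/\beta,\ \gamma\sqrt{DT}\}+C^2$;
\item[(b)] if $\cN_t\ne\emptyset$, then $\|\theta^\star-\bar\theta_t\|_{M_t}^2\le c_0C^3I_t$ for an absolute constant $c_0$;
\item[(c)] $0\le F_t\le4C\log(eT)$, and if $\cN_t\ne\emptyset$, then $\E_\xi F_t(x^{(t)},\xi)\le\frac32g_t(\theta^\star)+\frac12W_t\log(eT)$.
\end{enumerate}
\end{lemma}
Fix $c_1=8c_0+8$. Then $\gamma\ge2C$, and part (a) gives $C\sum_tW_t\lesssim\cE$.

\paragraph{Step 4: showing that $\theta^\circ$ is never eliminated.} By Lemma~\ref{lem:key}, the Cauchy--Schwarz inequality and \eqref{eq:tau},
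\begin{equation}\label{eq:sumg}
\sum_{s\le t}\bar g_s\lesssim C^2\Psi\sqrt{\cI_t/D}+C\Psi+\cE\lesssim\cB\,(1+\cI_t/D).
\end{equation}
Recall that $\lambda=c_2D/\cB$. For a small enough absolute constant $c_2$, we get $\lambda\le1/(4C)$ and $2\lambda\sum_{s\le t}\bar g_s\le D+\cI_t/2$.

Work on the event of Lemma~\ref{lem:potential}, and suppose $\theta^\circ\in\cN_t$. This holds for $t=1$. The lemma gives
\begin{equation}\label{eq:closed}
\lambda\sum_{s\le t}g_s(\theta^\circ)+\tfrac12\cI_t\le2D,
\end{equation}
so $\cI_t\le4D$. By Lemma~\ref{lem:probes}(b) and $M_s\preceq4\,\mathrm{Id}$,
\[
\sum_{s\le t}\|\theta^\circ-\bar\theta_s\|_{M_s}^2\le2c_0C^3\cI_t+\frac{8t}{T^2}\le\gamma^2.
\]
Hence $\theta^\circ\in\cN_{t+1}$. By induction, no $\cN_t$ is empty and \eqref{eq:closed} holds at $t=T$.

By \eqref{eq:gap}, $g_t$ is a maximum of affine functions of $\theta$ whose gradients have norm at most $2$. It is therefore $2$-Lipschitz, and
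\begin{equation}\label{eq:gstar}
\sum_{t\le T}g_t(\theta^\star)\le2D/\lambda+2\lesssim\cB.
\end{equation}

\paragraph{Step 5: passing to the regret.} Let $Y_t\in[0,F]$ be adapted, with conditional means $m_t$. On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So both $\exp(\sum_t(Y_t-2m_t)/F)$ and $\exp(\sum_t(m_t/2-Y_t)/F)$ have mean at most $1$. By Markov's inequality, each of the bounds
\[
\sum_tY_t\le2\sum_tm_t+F\log\frac3\delta,\qquad\sum_tm_t\le2\sum_tY_t+2F\log\frac3\delta
\]
holds with probability at least $1-\delta/3$.

Apply the first bound to $\E_{x\sim\rho}F_t(x,\xi_t)$, whose sum is the regret. Apply the second to $\E_\xi F_t(x^{(t)},\xi)$, which has the same conditional mean given the rounds before $t$. Together with Lemma~\ref{lem:probes}(c) and \eqref{eq:gstar}, this shows that with probability at least $1-\delta$,
\[
\Reg\lesssim\cB+\Big(\sum_tW_t+CD\Big)\log T\lesssim C^2\Psi+\cE\log T.
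\]

\subsection{Two properties of the logistic link}

\begin{lemma}\label{lem:link}
(a) For $a\ge a'$, we have $\min\{1,a-a'\}^2\le13\,(2+e^{-a}+e^{a'})\,H(a,a')$.

(b) Let $A$ be a random variable in $[-2C,2C]$ with $|\E A|\le1$, and let $a^\star\in[-2C,2C]$. Then $(\E A-a^\star)^2\lesssim C^3\,\E H(A,a^\star)$.
\end{lemma}

For (a), let $\vartheta$ be the angle between the unit vectors $(\sqrt{\sigma(a)},\sqrt{\sigma(-a)})$ and $(\sqrt{\sigma(a')},\sqrt{\sigma(-a')})$. Then
\[
H(a,a')=1-\cos\vartheta\ge\tfrac12\sin^2\vartheta=\tfrac12\sigma(a)\sigma(-a')\big(1-e^{-(a-a')/2}\big)^2.
\]
By concavity, $1-e^{-u/2}\ge(1-e^{-1/2})\min\{1,u\}$ for $u\ge0$. Also $(1-e^{-1/2})^2/2>1/13$ and $(1+e^{-a})(1+e^{a'})\le2+e^{-a}+e^{a'}$. This proves (a).

For (b), assume by symmetry that $a^\star\ge0$. If $a^\star\le3$, apply (a) with $a=\max\{A,a^\star\}\ge0$ and $a'=\min\{A,a^\star\}\le3$. This gives
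\[
(A-a^\star)^2\le16C^2\min\{1,|A-a^\star|\}^2\lesssim C^2H(A,a^\star),
\]
and Jensen's inequality finishes this case. If $a^\star>3$, Markov's inequality for $A+2C$ gives $\PP(A\le2)\ge1/(2C+2)$. On that event, (a) gives $H(A,a^\star)\gtrsim1$. So $\E H(A,a^\star)\gtrsim1/C$, while $(\E A-a^\star)^2\le9C^2$.

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Let $p_t(\theta)=\sigma(\Delta_\theta(y_+^{(t)},y_-^{(t)}))$, and define
\[
e_t(\theta)=e^{\lambda g_t(\theta)}\sqrt{p_t(\theta)/p_t(\theta^\star)},\qquad X_t=\E_{\theta\sim\nu_t}e_t(\theta),
\]
with $X_t=1$ if $\cN_t$ is empty. Given the past, the prompt and the two answers, the square root has mean $1-H(\Delta_\theta,\Delta_{\theta^\star})$. Moreover $1\le e^{\lambda g_t}\le1+2\lambda g_t$, because $0\le\lambda g_t\le1$. Hence
\[
\E\big[X_t\,\big|\,\text{past},x^{(t)}\big]\le1+2\lambda\bar g_t-I_t\le\exp(2\lambda\bar g_t-I_t).
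\]
So $\prod_{s\le t}X_s\exp(I_s-2\lambda\bar g_s)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/3$ it never exceeds $3/\delta$.

By \eqref{eq:gibbs}, $\nu_t(\theta)\propto\prod_{s<t}e_s(\theta)$ on $\cN_t$. The sets $\cN_t$ decrease, so induction on $t$ gives
\[
\sum_{\theta\in\cN_t}\prod_{s\le t}e_s(\theta)\le|\cN|\prod_{s\le t}X_s.
\]
Each $\log p_s$ is $2$-Lipschitz in $\theta$. If $\theta^\circ\in\cN_t$, the left side is therefore at least $\exp(\lambda\sum_{s\le t}g_s(\theta^\circ)-1)$. Take logarithms and use $\log|\cN|+\log(3/\delta)+1\le D$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Assume $\cN_t\ne\emptyset$ and drop the index $t$ where possible. By \eqref{eq:candidates}, any $\theta,\theta'$ in the convex hull of $\cN_t$ satisfy $\|\theta-\theta'\|_V^2\le4+4\gamma^2\le9\gamma^2$. Their rewards are bounded by $C$, so $|\langle\theta-\theta',z(y)\rangle|\le\omega(y)$. It follows that
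\begin{equation}\label{eq:width}
|\Delta_\theta(y,y')-\Delta_{\theta'}(y,y')|\le\omega(y)+\omega(y')\qquad\text{for $y,y'$ in the same level.}
\end{equation}

Call the nonempty sets among $\cU_j$ and $\cL_j\setminus\cU_j$ \emph{cells}. There are at most $8C$ cells. For $y,y'$ in a cell $Q=\cL_j\setminus\cU_j$ and $\theta,\theta'\in\cN_t$, \eqref{eq:width} gives
\[
\frac{\pi_\theta(y)\pi_{\theta'}(y')}{\pi_\theta(y')\pi_{\theta'}(y)}=\exp\Big(\frac{\Delta_\theta(y,y')-\Delta_{\theta'}(y,y')}\beta\Big)\le e^2.
\]
Clear the denominator, sum over $y'\in Q$, and average over $\theta'\sim\nu$. This yields
\begin{equation}\label{eq:ratio}
\pi_\theta(y)\le e^2\,\frac{\pi_\theta(Q)}{\bar\pi(Q)}\,\bar\pi(y)\qquad\text{for }y\in Q=\cL_j\setminus\cU_j.
\end{equation}

\paragraph{Step 1: resampling uncertain answers.} Draw $\theta\sim\nu$ and $y\sim\pi_\theta$. If $y\in\cU_j$, draw a fresh $\tilde y\sim\bar\pi(\cdot|\cU_j)$ and set $\varepsilon=\omega(y)+\omega(\tilde y)$. If $y$ is not uncertain, set $\tilde y=y$ and $\varepsilon=0$. The marginal law of $y$ is $\bar\pi$, so $\E\varepsilon=2W$. Let $(\theta',y',\tilde y',\varepsilon')$ be an independent copy, and put $u=\Delta_\theta-\Delta_{\theta'}$, so that $|u|\le4C$.

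By convexity of the KL divergence, symmetry, and the formula for $\pi_\theta$,
\begin{equation}\label{eq:jeffreys}
\bar g\le\frac\beta2\,\E\Big[\KL{\pi_{\theta'}}{\pi_\theta}+\KL{\pi_\theta}{\pi_{\theta'}}\Big]=\frac12\,\E\,u(y,y').
\end{equation}
By \eqref{eq:width}, $u(y,y')-u(\tilde y,\tilde y')=u(y,\tilde y)-u(y',\tilde y')\le\varepsilon+\varepsilon'$. Define the event
\[
G=\{\varepsilon\le1,\ \varepsilon'\le1,\ w_\theta(y)>\tau,\ w_{\theta'}(y')>\tau\}.
\]
Since $\pi_\theta(w_\theta\le\tau)=\E_{\piref}[w_\theta\one\{w_\theta\le\tau\}]\le\tau$, we have $\PP(G^c)\le4W+2\tau$. With $\psi=\min\{1,u(\tilde y,\tilde y')_+\}$, we obtain
\begin{equation}\label{eq:psi}
\E\,u(y,y')\le4C(4W+2\tau)+4W+4C\,\E[\one_G\psi].
\end{equation}

\paragraph{Step 2: bounding the saturation.} Let $a=\Delta_\theta(\tilde y,\tilde y')$ and $a'=\Delta_{\theta'}(\tilde y,\tilde y')$. Let $S=S_\theta(y)\ge1$ and $S'=S_{\theta'}(y')\ge1$. The answers $y$ and $\tilde y$ lie in one level. So on $G$, applying \eqref{eq:width} to $\theta$ and $\bar\theta$ gives
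\[
|\Delta_\theta(y,\tilde y)|\le|\Delta_{\bar\theta}(y,\tilde y)|+\varepsilon\le2.
\]
In the same way, $|\Delta_{\theta'}(y',\tilde y')|\le2$. Therefore, on $G$,
\[
e^{-a}=e^{r_\theta(\tilde y')-r_\theta(\tilde y)}\le e^2S,\qquad
e^{a'}=e^{r_{\theta'}(\tilde y)-r_{\theta'}(\tilde y')}\le e^2S'.
\]
If $\psi>0$ then $a>a'$, so Lemma~\ref{lem:link}(a) shows that
\begin{equation}\label{eq:sat}
\psi^2\lesssim(S+S')\,H(a,a')\qquad\text{on }G.
\end{equation}

\paragraph{Step 3: changing the measure.} Let $Q$ be the cell containing $y$ and $\tilde y$, and put $R=\pi_\theta(Q)/\bar\pi(Q)$. Define $R'$ in the same way from the independent copy. Given $\theta$, the density of $\tilde y$ with respect to $\bar\pi$ equals $R$ on the cells $\cU_j$. By \eqref{eq:ratio}, it is at most $e^2R$ on the other cells. Hence
\[
\E\,\frac{H(a,a')}{RR'}\le e^4\,\E_{\theta,\theta'}\E_{\bar\pi\otimes\bar\pi}H(\Delta_\theta,\Delta_{\theta'})
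\le4e^4\,\E_\theta\E_{\bar\pi\otimes\bar\pi}H(\Delta_\theta,\Delta_{\theta^\star})\le8e^4I.
\]
The second step is the triangle inequality for $\sqrt H$. The third holds because the algorithm plays $\bar\pi$ with probability at least $1/2$.

Now apply the Cauchy--Schwarz inequality to $\E[\one_G\psi]$, using \eqref{eq:sat} and the independence of the two copies. With \eqref{eq:jeffreys} and \eqref{eq:psi}, this gives
\begin{equation}\label{eq:master}
\bar g\lesssim C(W+\tau)+C\sqrt{I\cdot\E[R]\cdot\E\big[RS\,\one\{w_\theta(y)>\tau\}\big]}.
\end{equation}
For each fixed cell $Q$, the ratio $\pi_\theta(Q)/\bar\pi(Q)$ has mean $1$ under $\nu$. So for any nonnegative functions $f_\theta$,
\begin{equation}\label{eq:cells}
\E[Rf_\theta(y)]=\sum_Q\E_\theta\Big[\frac{\pi_\theta(Q)}{\bar\pi(Q)}\sum_{y\in Q}\pi_\theta(y)f_\theta(y)\Big]
\le\sum_Q\max_{\theta\in\cN_t}\sum_{y\in Q}\pi_\theta(y)f_\theta(y).
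\end{equation}
The two expectations in \eqref{eq:master} are thus at most $8C$ and $8C\Lambda(\tau)$. The lemma follows.

\subsection{Proof of Lemma~\ref{lem:probes}}\label{app:probes}

\paragraph{Part (a).} The inactive levels contribute at most $16C^2/T$ to $W_t$. Let
\[
A_t=\sum_{j\text{ active}}\sum_{y\in\cU_j}\bar\pi_t(y)\omega(y)^2.
\]
The active levels contribute at most $\min\{A_t/\beta,\sqrt{A_t}\}$, since $\omega>\beta$ on $\cU_j$. Because $\omega\le4C\le3\gamma$,
\[
A_t\le9\gamma^2\min\{1,\mathrm{tr}(V_t^{-1}M_t)\}\le18\gamma^2\log\big(1+\mathrm{tr}(V_t^{-1}M_t)\big)\le18\gamma^2\log\frac{\det V_{t+1}}{\det V_t}.
\]
Summing over the rounds with $\cN_t\ne\emptyset$ gives $\sum_tA_t\le18\gamma^2d\log(1+4B^2T)\le18\gamma^2D$. The claim follows from this and $\sum_t\sqrt{A_t}\le\sqrt{T\sum_tA_t}$.

\paragraph{Part (b).} Let $\E_j$ denote expectation over independent $y\sim\bar\pi_t(\cdot|\cU_j)$ and $y'\sim\bar\pi_t(\cdot|\cL_j)$. For such a pair, $|\E_{\theta\sim\nu_t}\Delta_\theta(y,y')|=|\Delta_{\bar\theta_t}(y,y')|\le1$. By Jensen's inequality and Lemma~\ref{lem:link}(b),
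\[
\|\theta^\star-\bar\theta_t\|_{M_t}^2\le\sum_{j\text{ active}}q_j\,\E_j(\Delta_{\theta^\star}-\Delta_{\bar\theta_t})^2
\lesssim C^3\sum_{j\text{ active}}q_j\,\E_j\E_{\theta\sim\nu_t}H(\Delta_\theta,\Delta_{\theta^\star}).
\]
The probe $\mu_j$ is played with probability $q_j/2$. Its two answers then come from different components of $\mu_j$ with probability $1/2$. So the last sum is at most $4I_t$.

\paragraph{Part (c).} Both $\bar\pi_t/\pi^\star$ and $\piref/\pi^\star$ are at most $e^{4C/\beta}$, and $\mu_j\le T\bar\pi_t$. Uncertain answers exist only if $\beta<4C$. This proves the bound on $F_t$.

Next, let $\chi(y)=\beta\big[\bar\pi_t(y)\log\frac{\bar\pi_t(y)}{\pi^\star(y)}-\bar\pi_t(y)+\pi^\star(y)\big]$. This is a nonnegative measure of total mass $g_t(\theta^\star)$. For an active level $j$ and $Q\in\{\cU_j,\cL_j\}$,
\[
\beta\,\KL{\bar\pi_t(\cdot|Q)}{\pi^\star}\le\frac{\chi(Q)}{\bar\pi_t(Q)}+\beta\log\frac e{\bar\pi_t(Q)}\le\frac{\chi(\cL_j)}{q_j}+\beta\log(eT).
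\]
By convexity, the same bound holds for $\mu_j$. Multiply by $q_j/2$, sum over the active levels, and use $\beta\sum_jq_j\le W_t$. The probes thus contribute at most $\frac12g_t(\theta^\star)+\frac12W_t\log(eT)$. Playing $\bar\pi_t$ contributes at most $g_t(\theta^\star)$.

\subsection{Proof of Proposition~\ref{prop:variants}}\label{app:variants}

\paragraph{Part (a).} Lemma~\ref{lem:potential}, parts (a) and (c) of Lemma~\ref{lem:probes}, and \eqref{eq:width}--\eqref{eq:jeffreys} hold with the same proofs. Lemma~\ref{lem:link}(a) gives
\begin{equation}\label{eq:crude}
(a-a')^2\lesssim C^2e^{2C}H(a,a')\qquad\text{for }a,a'\in[-2C,2C].
\end{equation}
By Jensen's inequality, Lemma~\ref{lem:probes}(b) then holds with $C^2e^{2C}$ in place of $C^3$. This matches the new value of $\gamma$, so it remains to prove the bound $\sum_{s\le t}\bar g_s\lesssim\cB(1+\cI_t/D)$ of \eqref{eq:sumg}.

In the notation of \eqref{eq:jeffreys}, swapping $y$ and $y'$ changes the sign of $u$ and multiplies the probability of the pair by $e^{-u/\beta}$. Hence
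\[
\E u=\E\big[u_+(1-e^{-u_+/\beta})\big]\le\E\min\{|u|,u^2/\beta\}.
\]
There is only one level, so $|u(y,y')|\le\omega(y)+\omega(y')$ for every pair. Pairs containing an uncertain answer contribute at most $4W_t$. For the other pairs, let $q$ be the $\bar\pi_t$-mass of the uncertain answers. If $q>1/2$, these pairs contribute at most $2\beta\le4W_t$. If $q\le1/2$, then \eqref{eq:ratio} and \eqref{eq:crude} bound their contribution by
\[
4e^4\beta^{-1}\,\E_{\theta,\theta'}\E_{\bar\pi_t\otimes\bar\pi_t}u^2\lesssim C^2e^{2C}I_t/\beta.
\]
Thus $\bar g_t\lesssim W_t+C^2e^{2C}I_t/\beta$. Since $\sum_tW_t\lesssim\cB$, the required bound follows. Steps 4 and 5 of Appendix~\ref{app:main} complete the proof.

\paragraph{Part (b).} Index $\mathcal R$ by $\theta$. Lemma~\ref{lem:potential} holds with $\theta^\circ=\theta^\star$. In Appendix~\ref{app:key}, take the cells to be singletons, with $\tilde y=y$ and $\varepsilon=0$. Then \eqref{eq:width} is not needed, and \eqref{eq:master} holds with $W=0$. By \eqref{eq:cells}, for $\tau>0$,
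\[
\E[R]\le K,\qquad
\E\big[RS\,\one\{w_\theta>\tau\}\big]\le K^\beta\sup_{\tau<w\le K}w^{1-\beta}\le K^{\bar\beta}\tau^{1-\bar\beta},
\]
where an empty supremum is zero. So $\bar g_t\lesssim C\tau+C(K^{1+\bar\beta}\tau^{1-\bar\beta}I_t)^{1/2}$. The choice $\tau=K(D/T)^{1/(1+\bar\beta)}$ gives $\sum_{s\le t}\bar g_s\lesssim\cB(1+\cI_t/D)$. As in Step~4, $\sum_tg_t(\theta^\star)\lesssim\cB$. Step~5 applies with $F_t\le4C$ and $F_t(x^{(t)},\xi)=g_t(\theta^\star)$, and gives $\Reg\lesssim\cB$.

\section{Analysis for the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We treat both parts together. Set
\[
(\tau,N)=\big(\zeta^{1/(1+\beta)}/16,\ 1\big)\ \text{ in part (a)},\qquad
(\tau,N)=\big(1/16,\ \lceil\zeta^{-1/2}\rceil\big)\ \text{ in part (b)}.
\]
Let $\tau_0=1/(128T)$. Since $1/T\le\zeta\le1$, both choices satisfy
\begin{equation}\label{eq:params}
N\le T,\qquad\tau_0\le\frac\tau{4N},\qquad\frac{(16\tau)^{1+\beta}}{N^2}\le\zeta.
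\end{equation}
It suffices to prove the lower bound $\tau T/(20N)$.

\paragraph{Step 1: the gap at one prompt.} The answers are $\hi$ and $\lo$, with $\piref(\hi|x)=1/K$. Both have reference probability at least $1/K$, so every policy has density ratio at most $K$. The optimal policy gives $\lo$ probability $p$ exactly when the reward difference $\Delta=r(\hi)-r(\lo)$ equals
\[
h(p)=\beta\log\frac{(K-1)(1-p)}p.
\]
Up to a constant, the value of giving $\lo$ probability $q$ is $-q\Delta$ minus the KL penalty. Since $p$ is optimal when $\Delta=h(p)$, the suboptimality of $q$ at a general $\Delta$ is at least $(\Delta-h(p))(q-p)$.

Let $\Delta_1=h(\tau)-1$. We have $L\ge h(\tau_0)+1$ and $-1\le\Delta_1\le L$. The suboptimality is nonnegative, so it is at least
\begin{equation}\label{eq:twocases}
q-\tau_0\quad\text{if }\Delta\ge L,\qquad\qquad\tau-q\quad\text{if }\Delta=\Delta_1.
\end{equation}
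If $\Delta\ge L$, then $\lo$ beats $\hi$ with probability at most $e^{-L}\le1/(8T)$. If $\Delta=\Delta_1$, it does so with probability at most $\eta:=e^{-\Delta_1}\le e(16\tau/K)^\beta$. Put $m=\tau T/(kN)$. By \eqref{eq:params},
\begin{equation}\label{eq:m}
\frac{\tau_0T}k\le\frac m4,\qquad
\frac{\eta m}N\le\frac e{16}\cdot\frac{(16\tau)^{1+\beta}}{N^2}\cdot\frac T{K^\beta k}\le\frac3{16}.
\end{equation}

\paragraph{Step 2: a linear family.} Let $\rho$ be uniform on the prompts $(i,n)\in[k]\times[N]$. Each block $i$ has a state $n_i\in\{0,\dots,N\}$. We construct rewards with $\Delta=\Delta_1$ at the prompt $(i,n_i)$ if $n_i\ne0$, and with $\Delta\in[L,5L]$ at all other prompts. Take $\phi(x,\lo)=0$, and give the blocks disjoint sets of coordinates.

In part (a), each block has one coordinate. The feature of $\hi$ is $1$. The parameter is $L$ in state $0$ and $\Delta_1$ in state $1$.

In part (b), let $d_0=\lceil16\log T\rceil$. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{d_0}$ whose pairwise inner products have absolute value at most $1/2$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N(N-1)e^{-d_0/8}<1$. In block $i$, let $\phi((i,n),\hi)=(1,v_n)/\sqrt2$, and take the parameter
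\[
\sqrt2\,(3L,0)\ \text{ in state }0,\qquad\sqrt2\,\big(3L,-(3L-\Delta_1)v_n\big)\ \text{ in state }n\ge1.
\]
Since $0\le3L-\Delta_1\le4L$, the reward differences are as required, and each block of the parameter has norm at most $8L$. In both parts, all the parameters therefore lie in $\Theta$.

\paragraph{Step 3: the regret in one block.} Draw the states independently, with $\PP(n_i=0)=1/2$ and $\PP(n_i=n)=1/(2N)$ for $n\ge1$. Fix a block $i$ and the states of all other blocks. Let $\PP_n$ be the law of the interaction, including the learner's randomness, when $n_i=n$. Define
\[
Y=\sum_{t=1}^T\frac1{kN}\sum_{n=1}^N\pi^{(t)}\big(\lo\,|\,(i,n)\big),\qquad A=\{Y\le m/2\}.
\]
By \eqref{eq:twocases} and \eqref{eq:m}, the contribution of block $i$ to the regret is at least $Y-m/4$ in state $0$, and at least $m-Y$ in every other state. It is always nonnegative.

Let $\PP_\bullet$ be the law obtained when $\hi$ always beats $\lo$ in block $i$, with everything else unchanged. Let $O_n$ count the comparisons between $\hi$ and $\lo$ at the prompt $(i,n)$, and put $O_0=0$. On trajectories in which $\lo$ never beats $\hi$ in block $i$, the likelihood ratio of $\PP_n$ to $\PP_\bullet$ is the product of the winning probabilities of $\hi$ over these comparisons in the block. This product is at least $1-\frac18-\eta O_n$. So for every event $E$,
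\begin{equation}\label{eq:change}
\PP_n(E)\ge\E_\bullet\big[\one_E\,(\tfrac78-\eta O_n)\big].
\end{equation}

Given the past and $\pi^{(t)}$, round $t$ compares $\hi$ with $\lo$ in block $i$ with probability at most twice the $t$-th term of $Y$. Count these comparisons only in rounds where the partial sum of $Y$, including the current term, is at most $m/2$. This count has mean at most $m$, and on $A$ it equals $\sum_nO_n$. Hence $\E_\bullet[\one_A\sum_nO_n]\le m$. There are two cases.
\begin{itemize}
\item If $\PP_\bullet(A)\le1/2$, then \eqref{eq:change} gives $\PP_0(A^c)\ge7/16$. The expected regret of the block in state $0$ is at least $7m/64$.
\item If $\PP_\bullet(A)>1/2$, then \eqref{eq:change} and \eqref{eq:m} give $\frac1N\sum_{n\ge1}\PP_n(A)\ge\frac7{16}-\frac{\eta m}N\ge\frac14$. The expected regret of the block, averaged over the nonzero states, is at least $m/8$.
\end{itemize}

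\paragraph{Step 4: summing over the blocks.} In either case, block $i$ contributes at least $7m/128\ge m/20$ under the prior. The total is at least $km/20=\tau T/(20N)$, so some parameter in the family has at least this expected regret.

If the two answers come from two policies, let $q$ be the average of their probabilities of $\lo$, and define $Y$ with these averages. The bounds \eqref{eq:twocases} are linear in $q$, and the two answers still differ with probability at most $2q$. The proof is unchanged.

\subsection{Proof of Corollary~\ref{cor:minimax}}

For the lower bound in (i), apply Theorem~\ref{thm:lower}(a) with $k=d$ if $\beta>1$. If $\beta\le1$, apply part (b) with $k=\lfloor d/(1+\lceil16\log T\rceil)\rfloor$.

For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/T$. By Lemma~\ref{lem:probes}(c), the failure event adds at most $4C\log(eT)$ to the expectation. The remainder is absorbed because $d^2\le\sqrt{dT}\le T(K^\beta d/T)^{1/(1+\bar\beta)}$. The last claim of (i) holds because $K^\beta\le T$ implies $L=\mathcal O(\log T)$.

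For (ii), let $C$ be large, and take
\[
k=1,\qquad T=\big\lfloor e^{C/(8(1+\beta))}/256\big\rfloor,\qquad d=1+\lceil16\log T\rceil\le2C+2.
\]
Then $L\le(1+\beta)\log(256T)\le C/8$, so Theorem~\ref{thm:lower} applies with $B=C$. It gives expected regret at least $T^{\bar\beta/(1+\bar\beta)}/640$. Hence $f(C)\ge T^{\bar\beta/(1+\bar\beta)-a}/\mathrm{poly}(C)=e^{\Omega(C)}$.

\end{document}
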